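# DIVERSIFICATION AND CONDITIONAL EXPECTED SHORTFALL GIVEN THE ENTIRE PAST

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the expected shortfall of a portfolio conditional on its own past returns. Asset-specific shocks are stationary, independent across assets, and independent of a stationary background of means and volatilities. Suppose that each shock process is the sum of a Gaussian white noise and an independent, serially uncorrelated process with eight moments and strong mixing coefficients $O(k^{-9})$. With $N$ comparable positions, conditional expected shortfall is then within $O(N^{-1/2})$, in mean, of its value under a Gaussian current shock. This holds for every set of lags, including the entire past, and the order is optimal. For normalized sums of independent copies of any stationary process with finite variance and finite entropy rate, we find the exact limit, which extends the entropic central limit theorem to entropy rates. The main tool is a sharp strengthening of Stam's inequality. It also characterizes the families of standardized random vectors for which the central limit theorem holds, in Wasserstein distance per coordinate, uniformly in the dimension.

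*Key words:* Conditional Expected Shortfall, Diversification, Strong Mixing, Entropy Rate, Fisher Information, Central Limit Theorem.

*JEL Classification:* C14, C22, G11, G32.

## 1 Introduction

Scaillet (2005) proposed kernel estimators of Value at Risk (VaR) and expected shortfall (ES) conditional on lagged returns. His aim was to detect features of risk that a volatility model would miss. The estimation theory has since been refined by Cai and Wang (2008), Olma (2021) and Yu, Tan, Wang and Zhou (2025), among others. We start from one of his empirical remarks: the risk surfaces of the S&P500 are flatter than those of the less diversified Dow Jones index. Which features of the dynamics of individual assets can survive in the conditional risk of a large portfolio?

For a fixed number of lags, classical limit theorems give an answer. But a forecaster may use the whole history of returns, and the two limits do not commute. Section 4 gives a portfolio whose ES surface becomes flat for every fixed set of lags and never does given the entire past. We therefore need a central limit theorem that controls conditional distributions with an error independent of the number of lags.

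We obtain it from a strengthening of the Fisher information inequality of Stam (1959) and Blachman (1965). In their inequality, Gaussian noise of variance $s$ is shared among independent summands under the constraint $\sum s_i\le s$. We show that $\sum s_i^2\le s^2$ suffices, in every dimension (Proposition 1). This has three consequences. The first is a necessary and sufficient condition for a dimension-free central limit theorem (Proposition 2). The second is the optimal speed at which independent specific shocks disappear from conditional ES, under moment, mixing and smoothness conditions (Propositions 3 and 4). The third is the exact limit given the entire past for independent copies of a stationary process with finite variance and finite entropy rate (Proposition 5).

The loss of nonlinearity under aggregation is a familiar theme. Granger and Lee (1999) study it by simulation, and Nijman and Sentana (1996) and Zaffaroni (2007) treat GARCH models. Hall and Li (1993) prove near-linearity of regressions between a fixed number of projections.

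The closest mathematical results concern the entropic central limit theorem of Barron (1986). Bobkov, Chistyakov and Götze (2013) obtain the rate $1/N$ under four moments, in a fixed dimension. Explicit bounds are known under a Poincaré inequality (Artstein, Ball, Barthe and Naor (2004), Johnson and Barron (2004)). Bounds proportional to the dimension are known under a dimension-free Poincaré inequality or strong log-concavity (Courtade, Fathi and Pananjady (2019), Eldan, Mikulincer and Zhai (2020)). These conditions force exponential tails, and they do not follow from mixing. To our knowledge, neither Proposition 1 nor the three consequences above have appeared before.

Our proof of Proposition 1 combines Hermite expansions, as in Brown (1982), with the variance decomposition used by Madiman and Barron (2007). Its variational formula is that of the divergence-free estimators of Ma and Ping (2017). Proposition 5 is a real-valued counterpart of the entropy theorem of Lindenstrauss, Meiri and Peres (1999) for convolutions on the circle, and like that theorem it uses conditioning on the past. The role of zero-entropy components in weak-signal asymptotics goes back to Pinsker, Prelov and Verdú (1995).

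Section 2 sets out the model, Section 3 states the results, and Section 4 gives examples. Section 5 concludes. Proofs are in the appendix.

## 2 Framework

Asset $i=1,\dots,N$ has return $\mu_{it}+\sigma_{it}X_{it}$ and is held in quantity $\pi_{it}$. The portfolio return is

$$Y_t=M_t+S_t\eta_t,\qquad \eta_t=\sum_{i=1}^N w_{it}X_{it},\qquad \sum_{i=1}^N w_{it}^2=1,\tag{1}$$

where $M_t=\sum_i\pi_{it}\mu_{it}$, $S_t^2=\sum_i\pi_{it}^2\sigma_{it}^2>0$ and $w_{it}=\pi_{it}\sigma_{it}/S_t$. We call $\Theta=(M_t,S_t,w_{1t},\dots,w_{Nt})_{t\in\mathbb Z}$ the background. It may contain non-Gaussian market factors.

Let $\mathcal I$ be any sub-$\sigma$-field of $\sigma(Y_t,t<0)$, for example the one generated by $(Y_{-\tau_1},\dots,Y_{-\tau_n})$. Write $Q(\mathcal I,p)=-VaR(\mathcal I,p)$ for the conditional $p$-quantile of $Y_0$. The conditional ES is

$$m(\mathcal I,p)=-\frac1p\int_0^pQ(\mathcal I,u)\,du .$$

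Throughout, $G$ denotes a standard Gaussian vector or white noise, independent of everything else. Let $Y_t^*=M_t+S_tG_t$, and define $Q^*$ and $m^*$ from the law of $Y_0^*$ given the same $\mathcal I$. Past returns affect $m^*$ only through what they reveal about $(M_0,S_0)$. When $M_t=0$ and $S_t=1$, $m^*$ is the constant $c_p=\varphi(\Phi^{-1}(p))/p$, where $\varphi$ and $\Phi$ are the Gaussian p.d.f. and c.d.f. We measure the effect of the specific dynamics by

$$\Delta(\mathcal I)=E\int_0^1|Q(\mathcal I,u)-Q^*(\mathcal I,u)|\,du\ \ge\ E\sup_{0<p<1}p\,|m(\mathcal I,p)-m^*(\mathcal I,p)| .$$

We write $h$ for differential entropy, $KL$ for relative entropy and $\mathcal W_1,\mathcal W_2$ for the Wasserstein distances. The relative entropy of $V$ with respect to the Gaussian law with the same mean and covariance is $D(V)$. For a stationary process, $X_{1:T}=(X_1,\dots,X_T)'$, and $\bar h(X)=\lim T^{-1}h(X_{1:T})$ is the entropy rate. When the variance and the entropy rate are finite, put

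$$\omega_X(a)=\bar h(X+\sqrt a\,G)-\bar h(X).$$

This tends to zero as $a\to0$ (see the appendix).

## 3 Conditional ES of diversified portfolios

We first give the general inequality and then turn to time series.

### 3.1 A Fisher information inequality

Let $V$ be a centered, square integrable vector in $\mathbb R^n$, and let $W=\sqrt s\,G$. Let $J_V(s)$ be the Fisher information matrix of $V+W$, that is, the covariance matrix of the gradient of its log-density. Define

$$U_V(s)=J_V(s)^{-1}-sI .$$

Lemma 1 in the appendix shows that

$$b'U_V(s)b=\min\Big\{E\big[(b'V-g(V+W))^2\big]:\ E[g(V+W)W]=0\Big\}.\tag{2}$$

Hence $0\preceq U_V(s)\preceq \mathrm{Cov}(V)$, with equality on the right for Gaussian $V$. We call $V$ standardized if $\mathrm{Cov}(V)=I$, and then put $\delta_V(s)=n^{-1}\mathrm{tr}(I-U_V(s))$.

**Proposition 1** *Let $V_1,\dots,V_N$ be independent, centered and square integrable vectors in $\mathbb R^n$. For positive numbers with $s_1^2+\dots+s_N^2\le s^2$,*

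$$U_{V_1+\dots+V_N}(s)\ \succeq\ U_{V_1}(s_1)+\dots+U_{V_N}(s_N).$$

*The exponent 2 in the constraint cannot be increased, even for $n=1$.*

Proof: see Appendix.

Let $V^{(N)}$ be the sum of $N$ independent copies of $V$, divided by $\sqrt N$. Stam's inequality gives $U_{V^{(N)}}(s)\succeq U_V(s)$, which shows no gain from summation. Proposition 1 gives

$$U_{V^{(N)}}(s)\succeq U_V(s\sqrt N).\tag{3}$$

The study of the sum thus reduces to that of one summand observed in heavy noise.

**Proposition 2** *Let $\mathcal C$ be any family of standardized vectors $V$, of arbitrary dimensions $n_V$. The following are equivalent:*

*(i) $\sup_{V\in\mathcal C}n_V^{-1}\mathcal W_2^2(V^{(N)},G)\to0$ as $N\to\infty$;*

*(ii) $\sup_{V\in\mathcal C}n_V^{-1}E\big|E[V\mid V+\sqrt s\,G]\big|^2\to0$ as $s\to\infty$.*

Proof: see Appendix.

### 3.2 Speed of flattening

**Assumption 1** (portfolio)

*(a) The processes $X_i=(X_{it})_{t\in\mathbb Z}$ are independent. Each is strictly stationary and serially uncorrelated, with mean zero and variance one.*

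*(b) The background is strictly stationary and independent of $(X_1,\dots,X_N)$, with $E|M_0|+ES_0^2<\infty$.*

*(c) There are constants $b_i>0$ such that $|w_{it}|\le b_i$ and $H=\sum_i b_i^4\le1$. We put $\Lambda=\sum_i b_i^2$.*

For constant weights we may take $\Lambda=1$, and $H$ is then the Herfindahl index of the contributions to specific variance. For comparable positions, meaning $b_i\le c/\sqrt N$, we have $\Lambda H\le c^6/N$.

**Assumption 2** (moments and mixing of a process $X$)

*(a) $X$ is strictly stationary and serially uncorrelated, with mean zero, variance one and $EX_0^8\le K$.*

*(b) Its strong mixing coefficients satisfy $\alpha_k\le Kk^{-9}$.*

Let $\delta_i(s)=\limsup_T\delta_{(X_i)_{1:T}}(s)$ and

$$\bar D=E\,KL\big(\mathcal L(\eta_0\mid\Theta,\eta_{-1},\eta_{-2},\dots)\,\big\|\,\mathcal N(0,1)\big).$$

**Proposition 3** *Under Assumption 1, every $\mathcal I$ satisfies $\Delta(\mathcal I)\le(2\bar D\,ES_0^2)^{1/2}$. Moreover, with $C$ depending only on $K$:*

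*(i) If the $X_i$ have finite entropy rates, then for every $a>0$,*

$$\bar D\le\sum_i b_i^2\Big\{\omega_{X_i}(a)+\frac12\int_a^\infty\frac{\delta_i(s/\sqrt H)}{s(s+1)}\,ds\Big\}.$$

*(ii) If they also satisfy Assumption 2, then $\bar D\le\Lambda\{\max_i\omega_{X_i}(a)+CH/a^2\}$.*

*(iii) Let $0<\kappa<1$. If $X_i=\sqrt{1-\kappa}\,\tilde X_i+\sqrt\kappa\,G_i$, where $\tilde X_i$ satisfies Assumption 2 and $G_i$ is an independent Gaussian white noise, then $\bar D\le C\Lambda H/\kappa^2$.*

Proof: see Appendix.

In case (iii) with comparable positions, $\Delta(\mathcal I)=O(N^{-1/2})$ for any number of lags. The proof also bounds the total variation distance between $Y_{1:T}$ and $Y^*_{1:T}$ by $(T\bar D/2)^{1/2}$. In that case, no test based on $T=o(N)$ portfolio returns can detect the specific dynamics.

A leverage effect is enough to make the order $N^{-1/2}$ exact.

**Proposition 4** *Under Assumption 1, let $M_t=0$, $S_t=1$ and $w_{it}=N^{-1/2}$. Let the $X_i$ be copies of a process $X$ with $E|X_0|^3<\infty$ and $E[X_0^2X_{-1}]\ne0$. There is $c>0$ such that, for all large $N$, every $\mathcal I\supset\sigma(Y_{-1})$ and every nonrandom function $m_0$,*

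$$E\sup_{0<p<1}p\,|m(\mathcal I,p)-m_0(p)|\ge cN^{-1/2}.$$

Proof: see Appendix.

### 3.3 The limit without mixing conditions

We now allow serial correlation and drop Assumption 2. For a centered stationary process $X$, let $\mathcal T=\bigcap_t\sigma(X_u,u\le t)$ be its remote past. Let $\sigma_\circ^2$ be the one-step *linear* prediction error variance of

$$X_t^\circ=X_t-E[X_t\mid\mathcal T].$$

**Proposition 5** *Let $X$ be strictly stationary and centered, with finite variance and finite entropy rate. Let $Y=X^{(N)}$, $\mathcal I=\sigma(Y_t,t<0)$ and $\mu_N=E[Y_0\mid\mathcal I]$. Then $\sigma_\circ>0$ and, as $N\to\infty$,*

$$\bar h(Y)\to\tfrac12\log(2\pi e\sigma_\circ^2),\qquad E\big(m(\mathcal I,p)+\mu_N-\sigma_\circ c_p\big)^2\to0,$$

$$\mathrm{Var}\,m(\mathcal I,p)\to EX_0^2-\sigma_\circ^2,$$

*for every $p\in(0,1)$. The last limit is zero if and only if $X$ is serially uncorrelated and $E[X_0\mid\mathcal T]=0$.*

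Proof: see Appendix.

Under these conditions, only the conditional mean can keep the surface from becoming flat. For a strongly mixing process, $\mathcal T$ is trivial and $X^\circ=X$. No mixing rate is needed.

## 4 Illustrations

*Stochastic volatility.* Let $X_t=\sigma_tG_t$, where $\sigma$ is stationary with $\sigma_t^2\ge\kappa$, $E\sigma_t^2=1$, eight moments and $\alpha_k=O(k^{-9})$. Splitting $\sigma_t^2$ as $(\sigma_t^2-\kappa)+\kappa$ puts us in case (iii) of Proposition 3. Power-law tails are allowed, so no Poincaré inequality need hold.

*Leverage.* Let $e_t$ be independent symmetric signs and $\tilde X_t=e_t(1-e_{t-1}/2)^{1/2}$. After a Gaussian component is added, Propositions 3(iii) and 4 both apply. The distance from a flat surface is of exact order $N^{-1/2}$, with one lag or with all lags.

*GARCH.* A stationary GARCH process with finite variance, positive intercept and centered innovations of finite entropy is a martingale difference with finite entropy rate. By Proposition 5, the ES surface of the aggregate given the entire past becomes flat.

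*The limits do not commute.* Let $X_t=\cos(A+tB)+G_t/\sqrt2$, with $A$ and $B$ independent and uniform on $[0,2\pi]$. This process is serially uncorrelated, so every fixed-lag surface becomes flat by the finite-dimensional entropic central limit theorem. The remote past identifies the cosine, so $\sigma_\circ^2=1/2$. The variance of ES given the entire past therefore tends to $1/2$.

*Some smoothness is needed.* The process $X_t=e_{t-1}(e_t+2)/\sqrt5$ satisfies Assumption 2. Take $M_t=0$, $S_t=1$ and constant weights that are linearly independent over the rationals. Then $Y_{-1}$ reveals every $e_{i,-1}$, and ES given $Y_{-1}$ has variance $4/5$ for all $N$.

## 5 Concluding remarks

In the setting of Proposition 3(iii), diversification removes specific dynamics from conditional risk at a speed that no choice of lags can change. Any structure of larger order in the ES surface must come from the common background. The argument requires specific shocks that are independent across assets and do not feed back into the background. For GARCH shocks we have proved convergence but not the optimal rate, because their Gaussian component is not independent of later volatility.

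## APPENDIX

We use the following standard facts, for square integrable variables.

**(F1)** Conditional entropy obeys the chain rule, decreases under conditioning, and is continuous along increasing $\sigma$-fields. If it takes the same finite value for two nested $\sigma$-fields, the conditional laws coincide (Pinsker (1964)). In particular, $\bar h(X)=h(X_0\mid X_t,t<0)=\inf_L L^{-1}h(X_{1:L})$.

**(F2)** The function $s\mapsto h(V+\sqrt sG)$ has derivative $\frac12\mathrm{tr}J_V(s)$. It tends to $h(V)$ as $s\to0$ and equals $\frac n2\log(2\pi es)+o(1)$ as $s\to\infty$ (de Bruijn's identity; see Barron (1986)).

**(F3)** $\mathcal W_2^2(P,\mathcal N(\mu,vI))\le2v\,KL(P\|\mathcal N(\mu,vI))$ (Talagrand (1996)).

**(F4)** The mutual information $\mathsf I(V;\sqrt\epsilon V+G)$ equals $\frac12\int_0^\epsilon\mathrm{tr}\,E\,\mathrm{Cov}(V\mid\sqrt uV+G)\,du$. Divided by $\epsilon$, it increases to $\frac12\mathrm{tr\,Cov}(V)$ as $\epsilon\downarrow0$ (Guo, Shamai and Verdú (2005)).

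**(F5)** Let $f=\sum_kf_k$ be the Hermite expansion of a function of a Gaussian vector $W$ with covariance $sI$. Conditioning on an independent additive component of $W$ with covariance $\theta sI$ gives squared norm $\sum_k\theta^k\|f_k\|_2^2$ (Mehler's formula). Also $\|f\|_4^2\le\sum_k3^k\|f_k\|_2^2$ (Nelson (1973)).

**(F6)** If $\sigma(\xi)$ and $\mathcal F$ have strong mixing coefficient $\alpha$ and $E\xi=0$, then $\|E[\xi\mid\mathcal F]\|_q\le6\alpha^{1/q-1/r}\|\xi\|_r$ for $1\le q\le r$ (McLeish (1975)).

By (F1), $0\le\omega_X(a)\le L^{-1}h(X_{1:L}+\sqrt aG)-\bar h(X)$. Letting $a\to0$ and then $L\to\infty$ shows that $\omega_X(a)\to0$.

**Lemma 1** *(a) Formula (2) holds.*

*(b) If $r\|A\|^2\le s$, then $U_{AV}(s)\succeq AU_V(r)A'$. In particular, $U_V$ is nondecreasing.*

*(c) For standardized $V$, with $a\ge1$ on the left and $a>0$ on the right,*

$$\frac{n\,\delta_V(2a)}{18a}\le D(V+\sqrt aG)\le\frac n2\int_a^\infty\frac{\delta_V(s)}{s(s+1)}\,ds .$$

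*Proof.* (a) The score of $V+W$ is $\rho=-E[W\mid V+W]/s$. Put $\psi=b'(V+W)-g(V+W)$. The constraint in (2) becomes $E[\psi W]=sb$, or equivalently $E[\psi\rho]=-b$. The objective becomes $E(\psi-b'W)^2=E\psi^2-s|b|^2$. The constrained minimum of $E\psi^2$ is $b'J_V^{-1}b$, attained at $\psi=-b'J_V^{-1}\rho$.

(b) Write $W=AW_1+W_2$, with independent Gaussian vectors of covariances $rI$ and $sI-rAA'$. If $g$ is admissible in (2) for $AV$, put $g_1(y)=Eg(Ay+W_2)$. Since $E[W_1\mid V,W]$ is linear in $W$, we have $E[g_1(V+W_1)W_1]=0$. Jensen's inequality gives the claim.

(c) By (F2),

$$D(V+\sqrt aG)=\frac12\int_a^\infty\mathrm{tr}\big\{(sI+U_V(s))^{-1}-(s+1)^{-1}I\big\}\,ds .$$

An eigenvalue $\lambda\in[0,1]$ of $U_V(s)$ contributes between $(1-\lambda)/(s+1)^2$ and $(1-\lambda)/(s(s+1))$. For the lower bound, integrate over $[a,2a]$ and use (b). ∎

**Lemma 2** *Under Assumption 2, $\delta_{X_{1:T}}(s)\le C/s^2$ for all $T$ and $s$, with $C$ depending only on $K$.*

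*Proof.* Let $O_t=\sqrt\epsilon X_t+G_t$ with $\epsilon\le1/6$. By Lemma 1(c) and $\delta\le1$, it suffices to show that $D(O_{1:T})\le CT\epsilon^3$.

Put $L=\lceil\epsilon^{-1/3}\rceil$, $V=(X_{-1},\dots,X_{-L})'$, $\mathcal F_t=\sigma(X_u,u\le t)$ and $\mathcal F=\mathcal F_{-L-1}$. The quantity

$$d(\mathcal A)=E\,KL\big(\mathcal L(O_0\mid\mathcal A)\,\|\,\mathcal N(0,1+\epsilon)\big)$$

increases with $\mathcal A$. The chain rule and the independence of the earlier noise give $D(O_{1:T})\le T\,d(\mathcal A_0)$, where $\mathcal A_0=\mathcal F\vee\sigma(O_{-L:-1})$.

*Truncation.* Let

$$\beta=\epsilon(1+X_0^2),\qquad\zeta=\epsilon|V|^2,\qquad\Gamma=\beta\zeta^3+\beta^2\zeta^2+\beta^3 .$$

Then $\|\beta\|_4\le C\epsilon$ and $\|\zeta\|_4\le C\epsilon^{2/3}$, so $E\Gamma\le C\epsilon^3$. Let $B=\{\beta\le1,\zeta\le1\}$ and $A=B\cap\{P(B\mid\mathcal F)\ge1/2\}$. Markov's inequality gives $P(A^c)\le3P(B^c)\le C\epsilon^{8/3}$.

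Enlarge $\mathcal A_0$ by revealing whether $A$ occurs and, if it does not, the value of $X_0$. On $A^c$ the relative entropy is at most $\beta/2$. By Hölder's inequality this contributes at most $\|\beta\|_4P(A^c)^{3/4}\le C\epsilon^3$.

*Expansion on $A$.* Let $E_*$ denote expectation given $\mathcal F$ and $B$. Put $\ell(x,y)=\exp(x'y-|x|^2/2)$ and

$$f(y)=E_*\ell(\sqrt\epsilon V,y),\qquad q(z)=E\ell(\sqrt\epsilon G_0,z),$$

$$r(y,z)=E_*\big[\ell(\sqrt\epsilon V,y)\{\ell(\sqrt\epsilon X_0,z)-q(z)\}\big].$$

The conditional density of $(O_{-1},\dots,O_{-L},O_0)$ with respect to standard Gaussian measure $\gamma$ is $fq+r$. The conditional mean of the relative entropy is therefore at most $\int r^2/(fq)\,d\gamma$.

We have $q\ge1/2$. Jensen's inequality gives $f(y)\ge\exp(x'y-1/2)$ for some $|x|\le1$, so $\|1/f\|_{L^2(\gamma)}\le e^{3/2}$. By Cauchy–Schwarz and (F5), the integral is at most

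$$C\|r\|_{L^4(\gamma)}^2\le C\sum_{j\ge1,\,k\ge0}\frac{(3\epsilon)^{j+k}}{j!\,k!}\,|E_*\Xi_{jk}|^2,\qquad \Xi_{jk}=(X_0^j-EG_0^j)\,V^{\otimes k}.$$

On $B$ we have $\beta,\zeta\le1$, and $(EG_0^j)^2\le j!$. Hence the terms with $j\ge3$, with $j=2,k\ge2$, and with $j=1,k\ge3$ sum to at most $CE_*\Gamma$. Their mean contribution is at most $C\epsilon^3$.

For the five remaining terms, $P(B\mid\mathcal F)\ge1/2$ implies

$$P(B\mid\mathcal F)\,|E_*\Xi_{jk}|^2\le4|E[\Xi_{jk}\mid\mathcal F]|^2+4E[|\Xi_{jk}|^21_{B^c}\mid\mathcal F].$$

In these five cases $\epsilon^{j+k}|\Xi_{jk}|^21_{B^c}\le\beta^j\zeta^k1_{B^c}\le\Gamma$. It remains to show that $e_{jk}=E|E[\Xi_{jk}\mid\mathcal F]|^2\le C\epsilon^{3-j-k}$.

*Mixing.* By (F6), $e_{10}\le C\alpha_L^{3/4}\le C\epsilon^2$ and $e_{20}\le C\alpha_L^{1/2}\le C\epsilon$. Conditioning first on $\mathcal F_{-l}$,

$$e_{21}\le\sum_{l\le L}\|X_{-l}\|_8^2\,\|E[X_0^2-1\mid\mathcal F_{-l}]\|_{8/3}^2\le C\sum_l\alpha_l^{1/4}\le C .$$

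For $e_{11}$, note that $X_0X_{-l}$ is centered and bounded in $L^4$. If $l\le L/2$, apply (F6) to this product. If $l>L/2$, use the bound $\|X_{-l}\|_8\|E[X_0\mid\mathcal F_{-l}]\|_{8/3}$. In both cases $\|E[X_0X_{-l}\mid\mathcal F]\|_2^2\le CL^{-9/2}$. Thus $e_{11}\le CL^{-7/2}\le C\epsilon$.

For $e_{12}$, let $1\le u\le l\le L$. Then

$$\|E[X_0X_{-u}X_{-l}\mid\mathcal F]\|_2\le\begin{cases}\|X_{-u}X_{-l}\|_4\,\|E[X_0\mid\mathcal F_{-u}]\|_4,&u\ge l/2,\\[2pt] \|X_{-l}\|_8\,\|E[X_0X_{-u}\mid\mathcal F_{-l}]\|_{8/3},&u<l/2.\end{cases}$$

By (F6), both bounds are at most $Cl^{-9/8}$. Hence $e_{12}\le C\sum_l l\cdot l^{-9/4}\le C$. ∎

### Proof of Proposition 1

Let $V=\sum_iV_i$ and fix $b$. Let $g$ attain the minimum in (2), and put $R=b'V-g(V+W)$. Then $ER^2=b'U_V(s)b$, $ER=0$ and $E[RW]=0$. Define

$$R_0=E[R\mid W],\qquad R_i=E[R\mid W,V_i]-R_0 .$$

By independence these are projections of $R$ on mutually orthogonal subspaces, so

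$$ER_0^2+\sum_iER_i^2\le ER^2.\tag{4}$$

Fix $i$ and put $\theta_i=s_i/s$. Write $W=W_i+W_i^c$, with independent Gaussian terms of covariances $s_iI$ and $(s-s_i)I$. Then

$$E[R\mid V_i,W_i]=b'V_i-g_i(V_i+W_i),\qquad g_i(y)=Eg\Big(y+\sum_{j\ne i}V_j+W_i^c\Big).$$

Moreover $E[g_i(V_i+W_i)W_i]=\theta_iE[g(V+W)W]=0$. So $g_i$ is admissible in (2) for $(V_i,s_i)$. Since $E[R_i\mid W_i]=0$,

$$b'U_{V_i}(s_i)b\le\|E[R\mid V_i,W_i]\|_2^2=\|E[R_0\mid W_i]\|_2^2+\|E[R_i\mid V_i,W_i]\|_2^2 .$$

The Hermite components of $R_0$ of degrees zero and one vanish. By (F5), the right side is at most $\theta_i^2ER_0^2+ER_i^2$. Sum over $i$, and use $\sum_i\theta_i^2\le1$ and (4). This proves the inequality.

Now suppose that it held under $\sum_is_i^q\le s^q$ for some $q>2$. Take a bounded standardized scalar $V$ with $EV^3\ne0$. Lemma 2, applied to an i.i.d. sequence, would give

$$\delta_{V^{(N)}}(1)\le\delta_V(N^{1-1/q})\le CN^{-2+2/q}=o(1/N).$$

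But $g(y)=c(y^2-2)$ is admissible in (2) for $V^{(N)}$ and $s=1$. Optimizing over $c$ gives

$$\delta_{V^{(N)}}(1)\ge\frac{(EV^3)^2}{N\,\mathrm{Var}[(V^{(N)}+G)^2]} .$$

The variance is bounded in $N$, which is a contradiction. ∎

### Proof of Proposition 2

We have $E\,\mathrm{Cov}(V\mid V+W)=sI-s^2J_V(s)=sU_V(s)(sI+U_V(s))^{-1}$. The quantity in (ii) therefore lies between $\delta_V(s)$ and $\delta_V(s)+1/s$. So (ii) means that $\delta_V(s)\to0$ uniformly on $\mathcal C$.

By the triangle inequality, (F3), Lemma 1(c) and (3),

$$n^{-1/2}\mathcal W_2(V^{(N)},G)\le2\sqrt a+\big\{(1+a)\log(1+1/a)\,\delta_V(a\sqrt N)\big\}^{1/2}$$

for every $a>0$. Hence (ii) implies (i).

Conversely, fix $\lambda>0$ and $N$ such that $\mathcal W_2^2(V^{(N)},G)\le\lambda n$ on $\mathcal C$. Let $s\ge1$. Joint convexity of relative entropy along an optimal coupling gives $D(V^{(N)}+\sqrt sG)\le\lambda n/(2s)$.

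Let $V_i$ be independent copies of $V$ and $W=\sqrt{Ns}\,G$. The chain rule and independence give $\mathsf I(V_1,\dots,V_N;\sum_iV_i+W)\le N\,\mathsf I(V;V+W)$, that is,

$$\tfrac n2\log(1+\tfrac1s)-D(V^{(N)}+\sqrt sG)\le N\big\{\tfrac n2\log(1+\tfrac1{Ns})-D(V+W)\big\}.$$

Using $x-x^2/2\le\log(1+x)\le x$, we get $NsD(V+W)\le\frac n2(\lambda+1/s)$. Lemma 1(c) yields $\delta_V(2Ns)\le9(\lambda+1/s)$ on $\mathcal C$. Since $\delta_V$ is nonincreasing, (ii) follows. ∎

### Proof of Proposition 3

Let $\mathcal H=\sigma(\Theta,\eta_t:t<0)$, which contains $\mathcal I$. The integral defining $\Delta$ is a $\mathcal W_1$ distance, and $\mathcal W_1$ is jointly convex. Thus

$$\Delta(\mathcal I)\le E\big[S_0\,\mathcal W_1(\mathcal L(\eta_0\mid\mathcal H),\mathcal N(0,1))\big]\le(2\bar D\,ES_0^2)^{1/2},$$

by Cauchy–Schwarz and (F3).

Let $D_T=E\,KL(\mathcal L(\eta_{1:T}\mid\Theta)\|\mathcal N(0,I))$. By stationarity and (F1), $D_T\le T\bar D$ and $D_T/T\to\bar D$. The total variation bound stated after the proposition follows from Pinsker's inequality.

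Now condition on $\Theta$. Put $V_i=(X_i)_{1:T}$ and $A_i=\mathrm{diag}(w_{i1},\dots,w_{iT})$. Then $V=\eta_{1:T}=\sum_iA_iV_i$ is standardized, $\sum_iA_i^2=I$ and $\|A_i\|\le b_i$. Proposition 1 with $s_i=sb_i^2/\sqrt H$, followed by Lemma 1(b), gives

$$U_V(s)\succeq\sum_iA_iU_{V_i}(s/\sqrt H)A_i.\tag{5}$$

Taking traces, $\delta_V(s)\le\sum_ib_i^2\delta_{V_i}(s/\sqrt H)$. By Lemma 1(c),

$$D(V+\sqrt aG)\le\frac T2\sum_ib_i^2\int_a^\infty\frac{\delta_{V_i}(s/\sqrt H)}{s(s+1)}\,ds.\tag{6}$$

Since $H\le1$, (5) also gives $J_V(s)^{-1}\succeq\sum_iA_iJ_{V_i}(s)^{-1}A_i$. The operator Jensen inequality for the matrix inverse then gives $J_V(s)\preceq\sum_iA_iJ_{V_i}(s)A_i$. Take traces and integrate over $(0,a)$:

$$h(V+\sqrt aG)-h(V)\le\sum_ib_i^2\{h(V_i+\sqrt aG)-h(V_i)\}.\tag{7}$$

The sum of the left sides of (6) and (7) is at least $D(V)$. The right sides do not depend on $\Theta$. Divide by $T$ and let $T\to\infty$, using the reverse Fatou lemma. This proves (i), and Lemma 2 then gives (ii).

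For (iii), the conditional law of $\eta_{1:T}/\sqrt{1-\kappa}$ is that of $\sum_iA_i(\tilde X_i)_{1:T}+\sqrt aG$, with $a=\kappa/(1-\kappa)\ge\kappa$. As $D$ is scale invariant, (6) for the $\tilde X_i$ and Lemma 2 give $D_T\le CT\Lambda H/\kappa^2$. ∎

### Proof of Proposition 4

Let $\psi_N(u,v)=E\exp\{\mathrm i(uY_0+vY_{-1})\}$. A third-order Taylor expansion gives

$$\sqrt N\{\psi_N(u,v)-e^{-(u^2+v^2)/2}\}\to-\tfrac{\mathrm i}6E(uX_0+vX_{-1})^3\,e^{-(u^2+v^2)/2}.$$

Replacing the summands by Gaussian ones, one at a time, bounds the left side by $C(|u|+|v|)^3$ in modulus.

Let $f(x)=e^{-x^2/2}=\int e^{\mathrm iux}\varphi(u)du$. Integrate $\psi_N(u,1)-\psi_N(u,0)\psi_N(0,1)$ against $\varphi$. The limiting term that is odd in $u$ integrates to zero, and dominated convergence gives

$$\sqrt N\,E\big[(f(Y_0)-Ef(Y_0))e^{\mathrm iY_{-1}}\big]\to-\tfrac{\mathrm i}2E[X_0^2X_{-1}]\int u^2e^{-(u^2+1)/2}\varphi(u)\,du\ne0 .$$

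Hence $F=E[f(Y_0)\mid\mathcal I]$ satisfies $E|F-EF|\ge cN^{-1/2}$ for large $N$.

Next, $f(x)=\int(y-x)_+f''(y)dy$ and $E[(y-Y_0)_+\mid\mathcal I]=\sup_pp\{y+m(\mathcal I,p)\}$. For an independent copy $(\tilde F,\tilde m)$ of $(F,m)$, it follows that

$$|F-\tilde F|\le\|f''\|_{L^1}\sup_pp\,|m-\tilde m| .$$

Since $E|F-EF|\le E|F-\tilde F|$, the triangle inequality through $m_0$ completes the proof. ∎

### Proof of Proposition 5

Let $\mathcal F_t=\sigma(X_u,u\le t)$ and $v_N=E(Y_0-\mu_N)^2$. Adding independent terms does not lower entropy, so $\bar h(Y)$ is finite.

*Step 1: $v_N\le\sigma_\circ^2$ for every $N$.* Let $\xi_0$ be centered, $\mathcal T$-measurable and finite-valued, and let $\xi_t$ be its shifts. Write $\mathrm{Ent}$ for discrete entropy. Every $\xi_t$ is $\mathcal F_{-L}$-measurable, so

$$\mathrm{Ent}(\xi_{1:T})\le\mathsf I(\mathcal F_{-L};X_{1-L:T})+T\,\mathrm{Ent}(\xi_0\mid X_{-L:0}).$$

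By (F1), the first term equals $h(X_{1:T+L})-(T+L)\bar h(X)=o(T)$. The conditional entropy in the second tends to zero as $L\to\infty$. Hence $\mathrm{Ent}(\xi_{1:T})=o(T)$. The same holds for the normalized sum $\bar\xi$ of the $N$ copies of $\xi$ attached to the copies of $X$. Therefore

$$h(Y_{1:T})\le h(Y_{1:T}\mid\bar\xi_{1:T})+o(T)\le\sum_{t=1}^Th(Y_t\mid Y_{1:t-1},\bar\xi_{1:t})+o(T).$$

Dividing by $T$ gives $h(Y_0\mid\mathcal I)\le h(Y_0\mid\mathcal I,\bar\xi_t:t\le0)$. By (F1), the two conditional laws coincide.

Thus $v_N$ is at most the error of any finite linear predictor of $Y-\bar\xi$ from its own past. This process has the autocovariances of $X-\xi$. Fix the coefficients, let $\xi_0\to E[X_0\mid\mathcal T]$ in $L^2$, and then optimize the coefficients. We obtain

$$\bar h(Y)\le\tfrac12\log(2\pi ev_N)\le\tfrac12\log(2\pi e\sigma_\circ^2).\tag{8}$$

In particular, $\sigma_\circ>0$.

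*Step 2: one summand in heavy noise.* Let $V=X_{1:T}$, let $\Sigma=\mathrm{Cov}(X^\circ_{1:T})$, and let $P_r=E\,\mathrm{Cov}(V\mid V+\sqrt rG,\mathcal T)$. Then $0\preceq P_r\preceq\Sigma$, and $P_r\preceq U_V(r)$ by (2). We claim that

$$\lambda(r)=\limsup_TT^{-1}\mathrm{tr}(\Sigma-P_r)\to0\quad\text{as }r\to\infty .$$

Let $O_t=\sqrt\epsilon X_t+G_t$. Cut $O_{1:T}$ into blocks of length $L$ and condition each block on the preceding values of $X$. By (F1),

$$\mathsf I(V;O_{1:T}\mid\mathcal T)\ge\lfloor T/L\rfloor\,\mathsf I(X_{1:L};O_{1:L}\mid\mathcal F_0).$$

Apply (F4) conditionally on both sides. This gives

$$\liminf_{\epsilon\to0}\liminf_{T\to\infty}\frac1{T\epsilon}\int_0^\epsilon\mathrm{tr}P_{1/u}\,du\ge\frac1L\sum_{t=1}^LE\,\mathrm{Var}(X_t\mid\mathcal F_0).$$

By reverse martingale convergence, the right side tends to $E(X_0^\circ)^2=T^{-1}\mathrm{tr}\Sigma$ as $L\to\infty$. The function $u\mapsto\mathrm{tr}(\Sigma-P_{1/u})$ is nonnegative and nondecreasing. Its value at $\epsilon/2$ is thus at most twice its average over $(0,\epsilon)$, and the claim follows.

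*Step 3: conclusion.* Fix $a>0$ and put $P=P_{a\sqrt N}$. By (3) and Lemma 1(b), $U_{Y_{1:T}}(s)\succeq P$ for all $s\ge a$. Integrating (F2) over $(a,\infty)$ and using the concavity of $\log\det$,

$$h(Y_{1:T}+\sqrt aG)\ge\tfrac12\log\det\{2\pi e(aI+P)\}\ge\tfrac12\log\det\{2\pi e(aI+\Sigma)\}-\frac{\mathrm{tr}(\Sigma-P)}{2a}.$$

Here $\det\Sigma\ge\sigma_\circ^{2T}$, since the determinant is a product of linear prediction error variances. Also (3) gives $J_{Y_{1:T}}(s)\preceq J_V(s)$, so $\omega_Y(a)\le\omega_X(a)$. Hence

$$\bar h(Y)\ge\tfrac12\log(2\pi e\sigma_\circ^2)-\frac{\lambda(a\sqrt N)}{2a}-\omega_X(a).$$

Let $N\to\infty$ and then $a\to0$. Together with (8), this proves the entropy limit and $v_N\to\sigma_\circ^2$. Consequently

$$E\,KL\big(\mathcal L(Y_0\mid\mathcal I)\,\|\,\mathcal N(\mu_N,v_N)\big)=\tfrac12\log(2\pi ev_N)-\bar h(Y)\to0 .$$

The ES of two laws differ by at most $\mathcal W_2/\sqrt p$, so (F3) gives the stated $L^2$ limit. The variance limit follows from $\mathrm{Var}\,\mu_N=EX_0^2-v_N$. Finally, $\sigma_\circ^2\le E(X_0^\circ)^2\le EX_0^2$, and both inequalities are equalities exactly when $X^\circ=X$ and $X$ is serially uncorrelated. ∎
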